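# Sharing Weak Learners Makes Overfitting Benign in Multi-Class Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that sharing weak learners among classes regularizes a boosted classifier, even when it is trained until it fits noisy labels exactly. Given a pool of $d$ irrelevant weak learners, the minimum-norm one-vs-all ensemble has squared error of order at least $1/\log d$. This logarithmic barrier is known from the single-output case. We show that sharing removes it. With $K$ balanced classes and enough data, the minimum-norm shared ensemble has error $K^{-1/2}$ up to logarithmic factors, and the exponent $1/2$ is exact. The upper bound also holds for greedy boosting with a small step size, at every late round and in the limit of infinitely many rounds. For cost-sensitive decisions the difference is qualitative. Under symmetric label noise, the shared ensemble attains the minimum risk for every cost matrix, while the one-vs-all ensemble can stay a constant above it.

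## 1 Introduction

Boosting is often run long after it has fit the training set. When labels are noisy, the later weak learners are spent memorizing noise, yet the classifier can still predict well [19]. This is called benign overfitting.

For a single output, the effect is known to be weak. The usual model of unstopped boosting is the interpolant of minimum $\ell_1$ norm. With $N$ samples and $d$ Gaussian features, its squared error decays only like $1/\log(d/N)$ [18]. The interpolant loads the noise onto the few features most correlated with it, and their contributions do not average out on new data.

Multi-class boosting offers a choice that has no binary counterpart. Each class can select its own weak learners, or all classes can use one sequence of binary weak learners with vector-valued outputs. Appel, Burgos-Artizzu and Perona [2] take the second route in their cost-sensitive algorithm REBEL. Their analysis concerns the training loss. When they ask why the method predicts well, their main explanation is that sharing acts as a regularizer, and they support it with experiments.

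We prove this explanation for the quadratic loss, with no explicit regularization and no early stopping. A shared weak learner is ranked by its correlation with all classes at once. This score concentrates, so no irrelevant learner is much better than another. The noise is then spread over many learners and cancels at test time.

Our contributions are:

1. a polynomial error bound for shared ensembles, covering both the minimum-norm interpolant and the greedy algorithm (see Sec. 4)
2. a lower bound showing that the exponent $1/2$ is exact (see Sec. 4)
3. a cost-sensitive separation in which the shared ensemble is consistent and the one-vs-all ensemble is not (see Sec. 5)

## 2 Related Work

Two lines of work meet here: interpolation by $\ell_1$-type methods, and feature sharing.

Liang and Sur [7] and Chinot et al. [4] analyze interpolating binary boosting in high dimension. Muthukumar et al. [10] and Chatterji and Long [3] show that sparse interpolants must overfit, and our Theorem 2 adapts their argument. Wang, Donhauser and Yang [18] obtain the tight logarithmic rate, and Su, Li and Liu [14] study this logarithmic behavior for $\ell_2$-boosting. Polynomial rates are known if the $\ell_1$ norm is replaced by an $\ell_p$ norm with $p>1$ [5], which changes the method. Our plan of bounding the error of every interpolant of small norm follows Koehler et al. [6]. Their tool, Gordon's comparison inequality, is tailored to Gaussian features and one output.

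Sharing in boosting goes back at least to JointBoost [15]. The greedy algorithm below is a form of the multivariate $L_2$-boosting of Lutz and Bühlmann [9]. Zou and Xu [20] bound the training error of factorized AdaBoost.MH. For *tuned* group-norm estimators, the statistical benefit of many tasks is well established [8]. The closest idea to ours is due to Nakhleh, Shenouda and Nowak [11]. They observe that, with many diverse tasks, group-norm training of a network resembles $\ell_2$ regularization for each task.

To our knowledge, the following features of our analysis are new:

- a rate of benign overfitting that improves polynomially with the number of classes, with a matching exponent
- an $\ell_1$-type interpolant that beats the logarithmic barrier through sharing alone
- a guarantee at this rate for the greedy iterates themselves, with binary weak learners

## 3 Approach

We first fix notation, then describe the data and the estimators.

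| **Notation** | |
|---|---|
| indicator vector of class $k$, all-ones vector | $\boldsymbol\delta_k$, $\mathbf 1$ |
| Euclidean or Frobenius norm, operator norm | $\lVert\cdot\rVert$, $\lVert\cdot\rVert_{\rm op}$ |
| samples, outputs, irrelevant learners | $N$, $K$, $d$, with $d\ge\max(N,K)$ |
| logarithmic factor | $L\equiv\ln d$ |
| positive constants, changing between lines | $c$, $C$ |

An example has an informative part $u$, irrelevant attributes $\mathbf x\in\{\pm1\}^d$, and a target $\mathbf z\in\mathbb R^K$ with $\|\mathbf z\|\le1$. The vector $\mathbf x$ is uniform and independent of $(u,\mathbf z)$. The target can be a label indicator or a scaled cost vector.

The pool of weak learners consists of the $d$ stumps $x_j$ and a finite set $\mathcal G$ of $\pm1$-valued functions of $u$. The algorithm is not told which learners are informative. An ensemble and its *shared norm* are

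$$\mathbf H=\sum_f f\,\mathbf a_f,\qquad \|\mathbf H\|_{\rm sh}\equiv\sum_f\|\mathbf a_f\|.$$

We assume the following. Constants may depend on the fixed noise floor $\tau>0$.

- **Signal.** $\mathbf H^*(u)\equiv\mathbb E[\mathbf z\mid u]$ is an ensemble over $\mathcal G$ with shared norm at most $B$.
- **Informative learners.** For some $\kappa\ge1$, every $f\in\operatorname{span}\mathcal G$ satisfies $\sup f^2\le\kappa\,\mathbb Ef^2$. This implies $\dim\operatorname{span}\mathcal G\le\kappa$. The members of $\mathcal G$ may be dependent.
- **Noise.** The covariance $\Sigma$ of $\mathbf z-\mathbf H^*(u)$ satisfies $\operatorname{tr}\Sigma\ge\tau$ and $\|\Sigma\|_{\rm op}\le1/r$.

The number $r$ counts the directions over which the noise is spread. For $\mathbf z=\boldsymbol\delta_y$ we may take $1/r$ to be the largest class probability, so $r=K$ for balanced classes.

The error of an ensemble on a new example is $\mathrm{Err}(\mathbf H)\equiv\mathbb E\|\mathbf H-\mathbf H^*\|^2$. For label indicators this is the excess Brier score. The rows of $Y\in\mathbb R^{N\times K}$ are the targets of $N$ independent training examples.

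### Greedy Boosting

Fix a step size $\nu\in(0,1]$. Start from $\mathbf H_0=\mathbf 0$ and the residual $R_0=Y$. Viewing each learner as a vector in $\{\pm1\}^N$, repeat

$$f_t\in\arg\max_f\|R_t^\top f\|,\qquad \mathbf a_t=\frac\nu N R_t^\top f_t,\qquad \mathbf H_{t+1}=\mathbf H_t+f_t\mathbf a_t,\qquad R_{t+1}=R_t-f_t\mathbf a_t^\top. \tag{1}$$

This is the joint optimization of a weak learner and its output vector from [2], with shrinkage. The loss is the quadratic member of that paper's family with uniform costs, up to an affine change of targets.

### Minimum-Norm Interpolation

A *shared interpolant* minimizes $\|\mathbf H\|_{\rm sh}$ among ensembles that fit $Y$ exactly.

A *one-vs-all interpolant* minimizes $\sum_f\|\mathbf a_f\|_1$ instead. This splits into one linear program per class. We take a basic solution of each, which uses at most $N$ weak learners.

## 4 Sharing and Interpolation

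Define

$$\varepsilon\equiv\sqrt{\frac Lr}+\sqrt{\frac Nd}+L\sqrt{\frac\kappa N}+\Big(\frac{B^2}N\Big)^{1/4}+\nu, \tag{2}$$

where $\nu$ is omitted for the shared interpolant.

**Theorem 1 (with sharing).** *Suppose $\varepsilon\le c/L$. With probability at least $1-C\varepsilon$,*

$$\boxed{\mathrm{Err}(\mathbf H)\le C\,L\,\varepsilon}$$

*holds for every shared interpolant. It also holds simultaneously for all greedy iterates $\mathbf H_T$ with $T\ge CN/\nu$ and for their limit $\mathbf H_\infty$, which fits $Y$ exactly.*

With balanced classes, enough data and a small step, the first term of (2) dominates. The error is then $O(L^{3/2}/\sqrt K)$. Without sharing, more classes do not help.

**Theorem 2 (without sharing).** *With probability at least $1-C\kappa/N$, every ensemble that fits $Y$ exactly and uses at most $N$ weak learners per output has $\mathrm{Err}(\mathbf H)\ge c/L$. This includes the one-vs-all interpolant.*

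A shared interpolant has $NK$ constraints to meet, so one might expect it to spread over $NK$ learners and have error near $1/K$. It does not.

**Theorem 3 (the exponent is exact).** *Fix $0<a<1$ and $b\ge1+a$, and let $K\asymp N^a$ and $d\asymp N^b$, with $K$ dividing $N$. Let $\mathcal G$ be empty. Let the targets be fixed label indicators, $N/K$ for each class, so that the ensemble fits nothing but noise. For large $N$, with probability at least $0.9$, every shared interpolant satisfies*

$$\frac c{\sqrt{KL}}\ \le\ \mathbb E_{\mathbf x}\|\mathbf H(\mathbf x)\|^2\ \le\ \frac{C\,L^{3/2}}{\sqrt K}.$$

The proofs are in the supplement. The one for Theorem 1 has three steps. First, all irrelevant learners have nearly the same score against the noise. An ensemble of nearly minimal norm must therefore point its output vectors along the learners' correlations with the noise. Second, the side effects of these aligned learners on the training set are nearly orthogonal. They can be small only if the weights are spread out. Third, the greedy path is short enough for this argument to apply.

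## 5 Cost-Sensitive Classification

Suppose there are $Q$ decisions, and decision $q$ has cost vector $\mathbf c_q\in[0,1]^K$, indexed by the label. Square cost matrices with zero diagonal are a special case.

We train on $\mathbf z=\boldsymbol\delta_y-\mathbf 1/K$. Let $\hat{\mathbf p}$ be the orthogonal projection of $\mathbf H$ onto the vectors whose entries sum to one. We choose the decision minimizing $\langle\mathbf c_q,\hat{\mathbf p}\rangle$. Its *excess cost* is its expected cost minus that of the minimum-risk decision.

Consider symmetric label noise. The true class $u$ is uniform on $\{1,\dots,K\}$. The label $y$ equals $u$ with probability $\beta\le1/2$ and is otherwise drawn uniformly. Let $\mathcal G$ consist of all binary splits of the true classes.

Greedy ties are broken uniformly at random. Among shared interpolants we take the one with least $\sum_f\|\mathbf a_f\|^2$.

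**Theorem 4 (separation).** *Fix $0<a<1<b$. Let $K\asymp N^a$ be even and $d\asymp N^b$. Put $\theta=\min\{\frac a2,\frac{b-1}2,\frac{1-a}4\}$. The following hold for large $N$, with constants that may depend on $a$ and $b$.*

*(a) For **every** cost matrix with $Q\le d$, the shared interpolant has expected excess cost at most $CL^{3/2}N^{-\theta/2}$. So does the greedy ensemble, for any $\nu\le N^{-\theta}$ and any fixed $T\ge CN/\nu$, including $T=\infty$.*

*(b) There is $\gamma>0$, depending only on $a$ and $b$, such that for each $\beta\le\gamma$ some cost matrix with $Q=K+1$ gives the one-vs-all interpolant expected excess cost at least $c\gamma$.*

The two interpolants use the same data and the same pool, and both fit the training set exactly. They differ only in whether a weak learner is paid for once or once per class.

## 6 Discussion

The results raise two questions. (1) Are weak learners wasted when they fit distinctions that carry little cost? (2) How far does the analysis reach?

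(1) Under a tight budget they may be, as argued in [2]. At interpolation they can help. Take the model of Sec. 5 with two decisions that split the labels in half. Training directly on the cost difference is a one-output problem, so by Theorem 2 its interpolant has squared error at least $c/L$. Training a shared ensemble on all $K$ labels estimates the same difference with polynomially small error, by S.7. The distinctions within each half carry no cost, yet they supply the regularization.

(2) The analysis has the following limits.

- It uses the quadratic loss and independent irrelevant learners. It does not cover REBEL's exponential loss or deeper trees.
- The two bounds in Theorem 3 differ by a factor $L^2$.
- The lower bounds concern minimum-norm interpolants. We do not prove one for greedy one-vs-all boosting.
- Theorem 4(a) uses the symmetry of the noise. For a general distribution satisfying the assumptions of Theorem 1, S.7 bounds the excess cost on average over relabelings of the cost matrix.

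## 7 Conclusions

Sharing weak learners changes how boosting absorbs noise. The error of an interpolating ensemble falls from order at least $1/\log d$ to $K^{-1/2}$, up to logarithmic factors, and this exponent is exact. For cost-sensitive decisions, sharing can determine whether the minimum risk is attained at all.

# Supplementary Materials

Let $X\in\{\pm1\}^{N\times d}$ hold the irrelevant attributes of the sample, with columns $X_j$. Write an ensemble as $\mathbf H=\mathbf H_{\mathcal G}(u)+A^\top\mathbf x$, where $A\in\mathbb R^{d\times K}$ has rows $\mathbf a_j$. By independence,

$$\mathrm{Err}(\mathbf H)=\mathbb E\|\mathbf H_{\mathcal G}-\mathbf H^*\|^2+\|A\|^2. \tag{3}$$

## S.1 Standard Tools

**Hanson–Wright [12].** Let $\mathbf s$ have independent, centered, unit-variance entries of bounded sub-Gaussian norm. For a fixed matrix $M$, put $\zeta=\mathbf s^\top M\mathbf s-\operatorname{tr}M$. Then

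$$\Pr(|\zeta|>t)\le2\exp\big(-c\min\{t^2/\|M\|^2,\ t/\|M\|_{\rm op}\}\big).$$

In particular, $\mathbb E\exp(|\zeta|/(C\|M\|))\le2$.

**Smallest singular value [17, Thm. 4.6.1].** With probability at least $1-2e^{-N}$,

$$\|X^\top\mathbf v\|\ge(\sqrt d-C\sqrt N)\|\mathbf v\|\quad\text{for all }\mathbf v. \tag{4}$$

**Matrix Chernoff [16].** Let $S$ be a sum of independent positive semidefinite $k\times k$ matrices of operator norm at most $\rho$. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\mathbb ES$. Then $\Pr(\lambda_{\min}(S)\le\mu_-/2)\le ke^{-\mu_-/(8\rho)}$. Also $\Pr(\lambda_{\max}(S)\ge t)\le k2^{-t/\rho}$ for $t\ge2e\mu_+$.

**Paley–Zygmund.** For uniform signs $\mathbf s$ and fixed $\mathbf v$, each of the events $\pm\langle\mathbf s,\mathbf v\rangle\ge\|\mathbf v\|/2$ has probability at least $3/32$.

**Cramér's moderate deviations [13].** Let $\zeta_1,\dots,\zeta_K$ be i.i.d. with mean zero, variance one and $\mathbb Ee^{|\zeta_1|/C}\le2$. Let $\Psi$ be the standard normal tail function. Then $\Pr(\sum_k\zeta_k>t\sqrt K)=(1+o(1))\Psi(t)$, uniformly over such laws and over $0\le t\le o(K^{1/6})$.

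## S.2 Near-Orthogonality

Fix a subspace $\mathcal S\subset\mathbb R^N$ of dimension at most $N/L$, and let $P$ project onto $\mathcal S^\perp$. Fix $W\in\mathbb R^{N\times K}$ with $PW=W$ and $\|W\|=1$. Put $\psi=\|W\|_{\rm op}$, and suppose

$$\psi\sqrt L\le\eta\le c/L.$$

Since $\psi^2\ge1/N$, this forces $N\ge L^3/c^2$. In particular, $N$ and $L$ are large when $c$ is small.

Let $h=\lfloor c_0N/L\rfloor$ for a small absolute constant $c_0$. For an index set $J$, let $P_J$ project onto the orthogonal complement of $\mathcal S+\operatorname{span}\{X_j:j\in J\}$. Define

$$\mathbf g_j\equiv W^\top X_j,\qquad \phi_j\equiv X_j\mathbf g_j^\top-W.$$

**Claim (1)**: With probability at least $1-C/d$, all of the following hold.

(i) $\big|\|\mathbf g_j\|^2-1\big|\le C\eta$ for all $j$.

(ii) If $\mathbf v$ has at most $h+1$ nonzero entries, then $\|X\mathbf v\|\le2\sqrt N\|\mathbf v\|$ and $\|PX\mathbf v\|\ge\frac12\sqrt N\|\mathbf v\|$.

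(iii) Let $|J|=h$, and let $(\alpha_j)_{j\notin J}$ satisfy $0\le\alpha_j\le2/h$ and $\sum\alpha_j\le2$. Then $\Phi=\sum_{j\notin J}\alpha_j\phi_j$ satisfies

$$c\sqrt N\|\boldsymbol\alpha\|-C\psi L\ \le\ \|P_J\Phi\|\ \le\ \|\Phi\|\ \le\ C\sqrt N\|\boldsymbol\alpha\|+C\psi L.$$

**Proof**: For (i), apply Hanson–Wright to $WW^\top$. Its trace is $1$, its Frobenius norm is at most $\psi$, and its operator norm is $\psi^2$. Take a union bound over $j$.

For (ii), fix a unit vector $\mathbf v$. The entries of $X\mathbf v$ are independent and sub-Gaussian with unit variance. So $\|X\mathbf v\|^2$ and $\|PX\mathbf v\|^2$ are within $N/100$ of $N$ and $\operatorname{rank}P$ respectively, except with probability $4e^{-cN}$. Take a $1/10$-net of the unit sphere on each support. There are at most $(Cd)^{h+1}$ net points in all, so a union bound proves (ii) when $c_0$ is small.

For (iii) we use decoupling, in the spirit of [1]. Let $\Pi$ be either the identity or $P_J$. By (ii), $\|\Pi X_j\|\ge\sqrt N/2$ for $j\notin J$. With (i), this gives

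$$cN\le\|\Pi\phi_j\|^2\le CN. \tag{5}$$

Next take $k\ge h$ and disjoint sets $I,I'$ outside $J$, each of size at most $k$. We show that

$$\sum_{j\in I}|\langle\phi_j,Z\rangle|\le C\psi Lk\,\|Z\|\qquad\text{for all }Z\in\operatorname{span}\{\Pi\phi_l:l\in I'\}. \tag{6}$$

Condition on the columns in $J\cup I'$, and fix $Z$ of norm one in this span. Then

$$\langle\phi_j,Z\rangle=X_j^\top WZ^\top X_j-\operatorname{tr}(WZ^\top),\qquad\|WZ^\top\|\le\psi.$$

These variables are independent over $j\in I$. By Hanson–Wright, the sum of their absolute values exceeds $C\psi t$ with probability at most $2^ke^{-t}$.

The unit sphere of the span has a $1/2$-net of size $5^k$. The left side of (6) is a seminorm in $Z$, so its supremum on the sphere is at most twice its maximum on the net. There are at most $(d+1)^{3k}$ triples $(J,I,I')$. Taking $t=CLk$ and summing over $k$ proves (6) for all choices simultaneously, except with probability $1/d$.

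Now sort the indices outside $J$ by decreasing $\alpha_j$. Cut them into blocks $I_0,I_1,I_2,\dots$ of sizes $h,h,2h,4h,\dots$, the last possibly incomplete. The blocks up to $I_p$ contain at most $2^ph$ indices.

Let $b_p$ be the largest weight in $I_p$. Then $b_0\le2/h$, and for $p\ge1$, $b_p$ is at most the average weight in $I_{p-1}$. Hence $\sum_p2^ph\,b_p\le10$.

For a set $U$ of indices, write $\Phi_U=\sum_{j\in U}\alpha_j\Pi\phi_j$, and let $\Lambda=\max_U\|\Phi_U\|$. If $U$ and $U'$ are disjoint, then

$$\langle\Phi_U,\Phi_{U'}\rangle=\sum_p\Big(\langle\Phi_{U\cap I_p},\Phi_{U'\cap I_{\le p}}\rangle+\langle\Phi_{U'\cap I_p},\Phi_{U\cap I_{<p}}\rangle\Big).$$

Applying (6) with $k=2^ph$ to each term gives $|\langle\Phi_U,\Phi_{U'}\rangle|\le C\psi L\Lambda$.

The off-diagonal part of $\|\Phi_U\|^2$ equals $4\,\mathbb E\langle\Phi_{U_1},\Phi_{U\setminus U_1}\rangle$, where $U_1$ is a uniformly random subset of $U$. Therefore

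$$\Big|\|\Phi_U\|^2-\sum_{j\in U}\alpha_j^2\|\Pi\phi_j\|^2\Big|\le C\psi L\Lambda. \tag{7}$$

Maximizing over $U$ and using (5) gives $\Lambda\le C\sqrt N\|\boldsymbol\alpha\|+C\psi L$, which is the upper bound. Substituting this into (7) gives $\|\Pi\Phi\|^2\ge cN\|\boldsymbol\alpha\|^2-C\psi^2L^2$, which implies the lower bound. ∎

## S.3 Ensembles of Nearly Minimal Norm

**Claim (2)**: Assume the event of Claim (1). Suppose

$$XA+D+R=W,\qquad\sum_j\|\mathbf a_j\|+\|R\|\le1+\eta,$$

where the columns of $D$ lie in $\mathcal S$. Then $N\|A\|^2+\|D\|^2\le CL\eta$.

**Proof**: Put $\alpha_j=\|\mathbf a_j\|$ and $\mathbf e_j=\mathbf a_j-\alpha_j\mathbf g_j$. We use the convention $0/0=0$.

*Alignment.* Taking the inner product of the constraint with $W$ gives $\sum_j\langle\mathbf g_j,\mathbf a_j\rangle+\langle W,R\rangle=1$. Hence, by (i),

$$\sum_j\frac{\|\mathbf e_j\|^2}{\alpha_j}+2\big(\|R\|-\langle W,R\rangle\big)=\sum_j\alpha_j(1+\|\mathbf g_j\|^2)+2\|R\|-2\le C\eta. \tag{8}$$

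Both terms on the left are nonnegative. It follows that

$$\|R-\langle W,R\rangle W\|^2=\|R\|^2-\langle W,R\rangle^2\le C\eta. \tag{9}$$

*Light learners.* Let $J$ index the $h$ largest weights, and call the other indices *light*. Light weights are at most $2/h$.

Sort the light indices by weight and cut them into blocks of size $h$. The largest weight in a block is at most the average weight in the preceding block, with $J$ preceding the first. By (ii),

$$\Big\|\sum_{j\notin J}\alpha_jX_jX_j^\top\Big\|_{\rm op}\le4N\cdot\frac2h\le CL.$$

Writing $X_j\mathbf e_j^\top=(\sqrt{\alpha_j}X_j)(\mathbf e_j/\sqrt{\alpha_j})^\top$ and using (8), we get

$$\Big\|\sum_{j\notin J}X_j\mathbf e_j^\top\Big\|^2\le CL\eta.$$

For each light index, substitute $X_j\mathbf a_j^\top=\alpha_j\phi_j+\alpha_jW+X_j\mathbf e_j^\top$ into the constraint. With (9), this gives a scalar $t$ and a matrix $E$ such that

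$$\Phi+X_JA_J+D=tW+E,\qquad\|E\|\le C\sqrt{L\eta}, \tag{10}$$

where $\Phi=\sum_{j\notin J}\alpha_j\phi_j$.

*Separating the terms.* Let $\omega=\sqrt N\|A_J\|$ and $\Gamma=\sqrt{L\eta}+\omega/\sqrt L$. By (i),

$$|\langle W,\Phi\rangle|\le C\eta,\qquad|\langle W,X_JA_J\rangle|\le2\sqrt h\,\|A_J\|\le2\omega/\sqrt L.$$

Taking the inner product of (10) with $W$ therefore gives $|t|\le C\Gamma$. Applying $P_J$ to (10) then gives $\|P_J\Phi\|\le C\Gamma$.

Since $\psi L\le\eta\sqrt L\le\Gamma$, the two bounds in (iii) yield in turn

$$\sqrt N\Big(\sum_{j\notin J}\alpha_j^2\Big)^{1/2}\le C\Gamma,\qquad\|\Phi\|\le C\Gamma. \tag{11}$$

Now apply $P$ to (10) and use (ii):

$$\omega/2\le\|PX_JA_J\|\le C\sqrt{L\eta}+C\omega/\sqrt L.$$

As $L$ is large, the last term can be absorbed on the left. So $\omega$ and $\Gamma$ are both at most $C\sqrt{L\eta}$. With (11), this bounds $N\|A\|^2$. Finally, (10) and (ii) give $\|D\|\le C\Gamma+2\omega$. ∎

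## S.4 Proof of Theorem 1

Let $\Xi$ be the matrix with rows $\mathbf z_i-\mathbf H^*(u_i)$. Let $\mathcal S$ be the span of $\mathcal G$ evaluated on the sample, so that $PY=P\Xi$.

With probability at least $1-C\varepsilon$, (4) holds and so do the following.

(a) $\tau N/2\le\|\Xi\|^2\le4N$, by Hoeffding's inequality.

(b) $\|\Xi\|_{\rm op}^2\le C(N/r+L)$, by matrix Chernoff.

(c) $\|(I-P)\Xi\|^2\le\varepsilon N$. Given the $u_i$, the rows of $\Xi$ are independent and centered, with second moment at most one. The expectation is therefore at most $\kappa\le\varepsilon^2N$, and Markov's inequality applies.

(d) $\mathbb Ef^2\le\frac2N\sum_if(u_i)^2$ for all $f\in\operatorname{span}\mathcal G$. This is matrix Chernoff in an orthonormal basis of the span, with $\rho=\kappa$.

**Claim (3)**: On these events, each ensemble in Theorem 1 and its training residual $R$ satisfy

$$\|\mathbf H\|_{\rm sh}+\|R\|\le(1+C\varepsilon)\|\Xi\|.$$

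**Proof**:

**Case (a)**: the shared interpolant. Let $A=X^\top(XX^\top)^{-1}\Xi$. The ensemble $\mathbf H^*+A^\top\mathbf x$ fits $Y$. By (4), its norm is at most

$$B+\sqrt d\,\|A\|\le B+(1+C\varepsilon)\|\Xi\|.$$

Since $B\le\varepsilon^2\sqrt N$, the claim follows from minimality and (a).

**Case (b)**: greedy boosting. Put

$$\rho_t=\|R_t\|,\qquad\lambda_t=\|R_t^\top f_t\|,\qquad V_t=\sum_{s<t}\|\mathbf a_s\|,\qquad\chi=\frac2{2-\nu}\le1+\nu.$$

From (1), $\rho_t^2-\rho_{t+1}^2=\nu(2-\nu)\lambda_t^2/N$. Therefore

$$\|\mathbf a_t\|=\frac{\nu\lambda_t}N\le\chi\,\frac{\rho_t}{\lambda_t}\,(\rho_t-\rho_{t+1}). \tag{12}$$

We use two lower bounds on $\lambda_t$. Averaging over the irrelevant learners and using (4) gives

$$\lambda_t\ge\|X^\top R_t\|/\sqrt d\ge(1-C\varepsilon)\rho_t. \tag{13}$$

Also, $R_t$ equals $\Xi$ plus the values of $\mathbf H^*-\mathbf H_t$ on the sample. Taking the inner product with $R_t$ gives $\rho_t^2\le\rho_t\|\Xi\|+\lambda_t(B+V_t)$. With $\Delta_t=\rho_t-\|\Xi\|$, this reads

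$$\lambda_t(B+V_t)\ge\rho_t\Delta_t. \tag{14}$$

By (13), $\rho_{t+1}^2\le(1-\frac\nu{4N})\rho_t^2$. So $\rho_t\to0$, and the first time $t_0$ with $\Delta_{t_0}\le\varepsilon\sqrt N$ is at most $CN/\nu$.

For $t+1<t_0$, (12) and (14) give

$$B+V_{t+1}\le(B+V_t)\Big(1+\chi\frac{\Delta_t-\Delta_{t+1}}{\Delta_t}\Big)\le(B+V_t)\Big(\frac{\Delta_t}{\Delta_{t+1}}\Big)^{\chi}.$$

We have $\Delta_0\le\sqrt N$, and every single step has norm at most one. Moreover $\varepsilon^{-\nu}\le\varepsilon^{-\varepsilon}<2$. Hence

$$V_{t_0}\le B\varepsilon^{-1-\nu}+1\le C\varepsilon\sqrt N.$$

For $T\ge t_0$, (12) and (13) give $V_T-V_{t_0}\le(1+C\varepsilon)(\rho_{t_0}-\rho_T)$. Since $\rho_{t_0}\le\|\Xi\|+\varepsilon\sqrt N$, the claim follows for every such $T$. The steps are absolutely summable, so it also holds in the limit. ∎

To finish, condition on all pairs $(u_i,\mathbf z_i)$, and set $W=P\Xi/\|P\Xi\|$. By (a)–(c), we have $\|P\Xi\|\ge(1-C\varepsilon)\|\Xi\|$ and $\psi\sqrt L\le C\varepsilon$. Also $\dim\mathcal S\le\kappa\le N/L$. So Claim (1) applies with $\eta=C\varepsilon$.

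Let $H_{\mathcal G}$ be the matrix of values of $\mathbf H_{\mathcal G}$ on the sample. Then

$$XA+\big(H_{\mathcal G}-(I-P)Y\big)+R=P\Xi.$$

Divide by $\|P\Xi\|\le\sqrt N$. Claims (2) and (3) give

$$\|A\|^2\le CL\varepsilon,\qquad\|H_{\mathcal G}-(I-P)Y\|^2\le CL\varepsilon N.$$

The matrix $(I-P)Y$ differs from the values of $\mathbf H^*$ by $(I-P)\Xi$. Thus (c) and (d) give $\mathbb E\|\mathbf H_{\mathcal G}-\mathbf H^*\|^2\le CL\varepsilon$, and (3) completes the proof. ∎

## S.5 Proof of Theorem 2

**Claim (4)**: Fix $\mathbf v\in\mathbb R^K$ and put $\mathbf w=PY\mathbf v$. Except with probability $d^{-2}$, every ensemble that fits $Y$, and for which $A\mathbf v$ has at most $2N$ nonzero entries, satisfies

$$\|A\mathbf v\|^2\ge c\|\mathbf w\|^2/(NL).$$

**Proof**: The vector $\mathbf w$ is independent of $X$. By Hoeffding's inequality, $\max_j|\langle X_j,\mathbf w\rangle|\le C\sqrt L\|\mathbf w\|$ with the stated probability. Since $PXA\mathbf v=\mathbf w$,

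$$\|\mathbf w\|^2=\langle X^\top\mathbf w,A\mathbf v\rangle\le C\sqrt L\,\|\mathbf w\|\cdot\sqrt{2N}\,\|A\mathbf v\|.\qquad∎$$

Apply this to $\mathbf v=\boldsymbol\delta_1,\dots,\boldsymbol\delta_K$ and sum, obtaining $\|A\|^2\ge c\|P\Xi\|^2/(NL)$. The arguments for (a) and (c) show that $\|P\Xi\|^2\ge\tau N/4$, except with probability $C\kappa/N$. Now use (3). ∎

## S.6 Proof of Theorem 3

Here $\mathbb E_{\mathbf x}\|\mathbf H\|^2=\|A\|^2$ and $\|Y\|^2=N$. Let $V$ be the minimum shared norm.

For the upper bound, take $\mathcal S=\{\mathbf 0\}$ and $W=Y/\sqrt N$, so that $\psi=K^{-1/2}$. As in Claim (3), $V\le(1+C\sqrt{N/d})\sqrt N$. Claim (2) with $\eta=C\sqrt{L/K}$ gives the result.

For the lower bound, we build a short interpolant from the best-scoring learners. We then show that a more diffuse ensemble cannot be as short.

Define the score $Z_j=\|Y^\top X_j\|^2/N$. It is the average of $K$ independent squares of normalized sums of $N/K$ signs. Each square is uniformly sub-exponential, with mean $1$ and variance $v=2(1-K/N)\in[1,2]$. So Cramér's theorem applies to $\tilde Z_j=(Z_j-1)\sqrt{K/v}$ throughout $0\le t\le C\sqrt L$.

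Let $s=\lceil C_1N\sqrt{KL}\rceil$, with $C_1$ a large constant chosen below. Define $t_0$ by $d\,\Psi(t_0)=4s$. Then $t_0\to\infty$ and $t_0\le\sqrt{2L}$. Put

$$t_1=t_0-\frac1{t_0},\qquad\zeta_i=1+t_i\sqrt{v/K},\qquad g=\zeta_0-\zeta_1=\frac{\sqrt v}{t_0\sqrt K}\ge\frac1{\sqrt{2KL}}.$$

**Claim (5)**: With probability at least $0.97$, $V\sqrt{\zeta_1}\le(1-g/8)\sqrt N$.

**Proof**: With probability tending to one, at least $s$ columns have $Z_j>\zeta_0$. On this event the first $s$ of them are i.i.d. from the conditional law. Let $M$ be the average of $X_jX_j^\top$ over them.

The least-Frobenius-norm interpolant on these columns, together with Cauchy–Schwarz, shows that

$$V^2\le\operatorname{tr}(Y^\top M^{-1}Y).$$

The conditional law is invariant under permuting the classes, permuting points within a class, and flipping all signs in a class. Hence $\mathbb EM$ is scalar on the column space of $Y$ and on its complement.

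The first eigenvalue is $\mu=\mathbb E[Z_j\mid Z_j>\zeta_0]$. It lies in $[1,2]$, because $Z_j\le N$, $\Pr(Z_j>3/2)\le e^{-cK}$ and $\Pr(Z_j>\zeta_0)\ge1/d$. Since $\operatorname{tr}M=N$, the second eigenvalue is $(N-K\mu)/(N-K)\ge1/2$. Matrix Chernoff now gives $\lambda_{\min}(M)\ge1/4$ with probability tending to one.

Let $\bar Z=\langle Y,MY\rangle/N\ge\zeta_0$ and $R=Y-MY/\bar Z$. Then $\langle Y,R\rangle=0$, and expanding gives

$$\operatorname{tr}(Y^\top M^{-1}Y)=N/\bar Z+\operatorname{tr}(R^\top M^{-1}R)\le N/\zeta_0+4\|R\|^2.$$

The matrix $-\bar ZR$ is the component of $MY$ orthogonal to $Y$. So $\|R\|\le\|MY-\mu Y\|$. By independence,

$$\mathbb E\|MY-\mu Y\|^2\le\frac1s\,\mathbb E\big[\|X_jX_j^\top Y\|^2\,\big|\,Z_j>\zeta_0\big]\le\frac{2N^2}s.$$

Markov's inequality gives $\|R\|^2\le100N^2/s$ with probability $0.98$. Therefore $V^2\zeta_1\le N(1-g/2+800N/s)$. For large $C_1$, this is at most $N(1-g/4)$. ∎

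We next bound the scores above $\zeta_1$. By Bernstein's inequality, $\max_j\tilde Z_j\le C\sqrt L$ with probability tending to one. Integrating Cramér's estimate gives

$$\mathbb E\big[(\tilde Z_j-t_1)_+^2\,;\ \tilde Z_j\le C\sqrt L\big]\le\frac{C\Psi(t_1)}{t_1^2}\le\frac{Cs}{d\,t_0^2}.$$

So with probability at least $0.97$, we have $\sum_j(Z_j-\zeta_1)_+^2\le Csg^2$.

Any shared interpolant satisfies $N=\langle Y,XA\rangle\le\sum_j\|\mathbf a_j\|\sqrt{NZ_j}$. Since $\sqrt{Z_j}\le\sqrt{\zeta_1}+(Z_j-\zeta_1)_+$, Cauchy–Schwarz gives

$$\sqrt N\le V\sqrt{\zeta_1}+C\|A\|\sqrt s\,g.$$

With Claim (5), this yields $\|A\|^2\ge cN/s\ge c/\sqrt{KL}$. ∎

## S.7 Proof of Theorem 4(a)

Let $\mathbf p$ be the posterior and $\mathbf e=\hat{\mathbf p}-\mathbf p$. Then $\mathbf e\perp\mathbf 1$ and $\|\mathbf e\|\le\|\mathbf H-\mathbf H^*\|$. The excess cost at a test point is at most $2\max_q|\langle\mathbf c_q,\mathbf e\rangle|$.

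Cauchy–Schwarz would lose a factor $\sqrt K$ here. The next claim avoids that loss.

**Claim (6)**: If $\mathbf e\perp\mathbf 1$ and $\pi$ is a uniformly random permutation of the coordinates, then for each $\mathbf c\in[0,1]^K$,

$$\mathbb E_\pi\exp(t\langle\pi\mathbf c,\mathbf e\rangle)\le\exp(9t^2\|\mathbf e\|^2/2)\qquad\text{for all real }t.$$

Consequently, $\mathbb E_\pi\max_q|\langle\pi\mathbf c_q,\mathbf e\rangle|\le C\sqrt{\ln(2Q)}\,\|\mathbf e\|$.

**Proof**: The sum $\sum_ie_ic_{\pi(i)}$ has mean zero. Reveal $\pi(1),\pi(2),\dots$ in order. Let $m_i$ be the average of the entries of $\mathbf c$ still unused before step $i$. Let $\bar e_i$ be the average of $e_{i+1},\dots,e_K$, with $\bar e_K=0$.

The $i$th martingale increment is $(c_{\pi(i)}-m_i)(e_i-\bar e_i)$. Its absolute value is at most $|e_i-\bar e_i|$. Hardy's inequality gives $\sum_i\bar e_i^2\le4\|\mathbf e\|^2$, so $\sum_i(e_i-\bar e_i)^2\le9\|\mathbf e\|^2$. Azuma's bound gives the first statement, and the sub-Gaussian maximal inequality gives the second. ∎

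In the symmetric model, relabeling the classes preserves the distribution and the pool, and it commutes with training. It also preserves the event that $\mathrm{Err}\le CL\varepsilon$. On that event $\mathbf e$ therefore has exchangeable coordinates. Claim (6) and Theorem 1 bound the expected excess cost by

$$C\sqrt{\ln(2Q)\,L\varepsilon}+C\varepsilon. \tag{15}$$

It remains to compute $\varepsilon$. We have $\mathbf H^*(u)=\beta(\boldsymbol\delta_u-\mathbf 1/K)$. Identify a split with a vector $\mathbf s\in\{\pm1\}^K$, and let $\bar s$ be the mean of its entries. For a uniformly random split,

$$\boldsymbol\delta_u-\mathbf 1/K=\mathbb E_{\mathbf s}\big[s_u(\mathbf s-\bar s\mathbf 1)\big].$$

So we may take $B=\sqrt K$. Further, $\kappa=r=K$ are admissible, and $\operatorname{tr}\Sigma=(1-\beta^2)(1-1/K)\ge3/8$. Thus $\varepsilon\le CLN^{-\theta}$, and (15) is at most $CL^{3/2}N^{-\theta/2}$. ∎

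## S.8 Proof of Theorem 4(b)

**Claim (7)**: For the one-vs-all interpolant, with probability at least $c$ over the sample and test point, at least $cK$ entries of $\hat{\mathbf p}$ have magnitude at least $c/\sqrt{KL}$. The constants do not depend on $\beta\le1/2$.

**Proof**: For $l=1,\dots,K/2$, put $\mathbf v_l=\boldsymbol\delta_{2l-1}-\boldsymbol\delta_{2l}$ and $\mathbf w_l=PY\mathbf v_l$. The vector $(\langle\mathbf z,\mathbf v_l\rangle)_l$ has norm one, and its conditional mean given $u$ has norm $\beta$. Its noise variance is therefore at least $3/4$.

As in (a) and (c) of S.4, $\sum_l\|\mathbf w_l\|^2\ge N/2$ with probability tending to one. With probability tending to one, each pair of classes also contains at most $4N/K$ samples, so $\|\mathbf w_l\|^2\le4N/K$. Hence at least $K/16$ pairs have $\|\mathbf w_l\|^2\ge N/(2K)$. By Claim (4), these pairs satisfy $\|A\mathbf v_l\|\ge c/\sqrt{KL}$.

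At a test point, $\hat p_{2l-1}-\hat p_{2l}$ equals $\langle A\mathbf v_l,\mathbf x\rangle$ plus a function of $u$. By Paley–Zygmund, for each of these pairs it has magnitude at least $c/\sqrt{KL}$ with probability at least $3/32$.

So with probability at least $3/64$, this happens for at least a $3/64$ fraction of the pairs. Each such pair contributes an entry of $\hat{\mathbf p}$ of the required size. ∎

Let $\mathbf s_1,\dots,\mathbf s_K$ be independent uniform sign vectors. Define one safe decision and $K$ risky ones by

$$\mathbf c_0=(\tfrac12-\gamma)\mathbf 1,\qquad\mathbf c_q=\tfrac12(\mathbf 1+\mathbf s_q).$$

The estimate $\hat{\mathbf p}$ does not depend on these signs. Fix a value of it as in Claim (7). Split its large entries into $\ell=\lfloor(\ln K)/10\rfloor$ groups of nearly equal size, each of Euclidean norm at least $c/\sqrt{\ell L}$.

By Paley–Zygmund, each group contributes at most $-c/\sqrt{\ell L}$ to $\langle\mathbf s_q,\hat{\mathbf p}\rangle$ with probability at least $3/32$. The remaining entries contribute at most zero with probability at least $1/2$. These events are independent, so

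$$\Pr\big(\langle\mathbf s_q,\hat{\mathbf p}\rangle\le-c\sqrt{\ell/L}\big)\ge\tfrac12(3/32)^\ell\ge K^{-1/2}.$$

Since $\ell/L\to a/(10b)$, we can fix $\gamma\in(0,1/2)$ with $3\gamma\le c\sqrt{\ell/L}$ for all large $N$.

With probability at least $1-e^{-\sqrt K}$, some risky decision then has estimated cost at most $\frac12-\frac32\gamma$. The safe decision has estimated cost exactly $\frac12-\gamma$, so a risky one is chosen.

With probability tending to one, every $\mathbf s_q$ has mean entry at most $\gamma/2$ in absolute value. We can therefore fix signs that have this property and for which a risky decision is chosen with probability at least $c$.

The true posterior is $\beta\boldsymbol\delta_u+(1-\beta)\mathbf 1/K$. For $\beta\le\gamma$, every risky decision has true expected cost at least $\frac12-\frac34\gamma$, which exceeds that of the safe decision by $\gamma/4$. The expected excess cost is at least $c\gamma$. ∎
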